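# Survival Probability of Linear Systems with a Nonconvex Exact Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite linear system over a closed convex set $X$ that tolerates all small errors in its right-hand side also tolerates all small errors in its matrix. We determine what remains of this principle when $X$ is not convex and the errors are independent Gaussian variables whose common variance tends to zero. If $X$ is a union of $K$ closed convex sets, the limiting probability of remaining consistent under errors in all the coefficients is at least $c/\log(2K)$ times the corresponding probability for right-hand side errors. The constant $c$ is absolute: it does not depend on the data, the number of variables or the number of constraints. The order is optimal, already for two equations. Thus, among mixed 0-1 linear systems with $p$ binary variables that tolerate all small right-hand side errors, the worst survival probability has exact order $1/p$. For semialgebraic $X$ the same hypothesis gives an inverse polynomial bound, whereas for a general compact $X$ the probability can be zero. The main tool is a dimension-free Gaussian inequality of Kakeya–Nikodym type.

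**Mathematics Subject Classification (2020):** Primary: 90C31, 49K40; Secondary: 90C11, 60E15, 42B25.

**Key words:** Stable consistency, exact constraint set, mixed-integer programming, Gaussian perturbations, Nikodym maximal function.

## 1 Introduction

Fix a non-empty set $X\subset\mathbb R^n$, which describes the constraints that are known exactly, and a *nominal* system

$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\}.$$

Except in Corollary 10, $\sigma$ has a finite number $m$ of constraints, and we identify it with its $m\times(n+1)$ matrix $(A\ \ b)$. Let $\mathcal F^X(\sigma_1)$ be the set of solutions in $X$ of a system $\sigma_1$ of the same format. Let $\Theta_c^X$ be the set of *consistent* systems, those with $\mathcal F^X(\sigma_1)\ne\emptyset$. The system $\sigma$ is *stably consistent* if it is an interior point of $\Theta_c^X$. It is *RHS-stably consistent* if it remains consistent under all small changes of $b$.

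A basic fact of linear stability theory is that these two properties coincide when $X$ is closed and convex (Robinson [16]; see [11] for infinitely many inequalities). Errors in the matrix therefore need no separate analysis. Amaya and Goberna [2] and Amaya, Bosch and Goberna [1] studied arbitrary sets $X$, with combinatorial optimization among their motivations. The characterizations of lower semicontinuity in [1] require $X$ to be convex, or discrete with $E=\emptyset$. They leave aside equations over a mixed-integer set, where the two properties already differ for one binary variable (Example 3). Parametric integer programming [3] and recent work on mixed-integer sensitivity [7, 8] give continuity results and bounds for the optimal value. We know of no earlier estimate of how much protection against matrix errors is implied by protection against right-hand side errors.

We measure this protection by a probability. Let $G$ be an $m\times(n+1)$ matrix and $g$ a vector in $\mathbb R^m$, both with independent standard Gaussian entries. The lower and upper *survival probabilities* of $\sigma$ are

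$$\underline\pi(\sigma)=\liminf_{\varepsilon\downarrow0}\mathbb P\{\sigma+\varepsilon G\in\Theta_c^X\},\qquad \overline\pi(\sigma)=\limsup_{\varepsilon\downarrow0}\mathbb P\{\sigma+\varepsilon G\in\Theta_c^X\}.$$

Their counterpart for right-hand side errors is

$$\pi_0(\sigma)=\limsup_{\varepsilon\downarrow0}\mathbb P\{(A\ \ b+\varepsilon g)\in\Theta_c^X\},$$

which equals $1$ if $\sigma$ is RHS-stably consistent.

Suppose that $X$ is a union of $K$ closed convex sets. Using only the best piece gives $\underline\pi(\sigma)\ge\pi_0(\sigma)/K$, a bound that is exponentially small in the number of binary variables. Our main result, Theorem 9, is that

$$\underline\pi(\sigma)\ \ge\ \frac{c\,\pi_0(\sigma)}{\log(2K)} \tag{1}$$

with an absolute constant $c>0$. Theorem 13 shows that the logarithm cannot be improved.

The logarithm comes from the Kakeya problem. The systems solved by a given point form, or contain, an affine subspace of the parameter space. RHS-stable consistency means that one such subspace passes through each nearby system with matrix $A$, and we need to know how small their union can be. Logarithmic bounds for problems of this kind were obtained by Córdoba [6] and Mattila [13] in terms of a resolution. Bounds in terms of the number of directions are due to Katz [12] for lines in the plane and to Di Plinio and Parissis [9] for hyperplanes. These results concern a fixed ambient dimension. Here the subspaces have arbitrary codimension $m$, and the point is to lose nothing in $m$ or $n$. We use the second moment method of [6], and combine it with complex hypercontractivity [10, 18] and with chaining in the manner of Fernique and Talagrand [17].

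Section 2 collects known tools and two examples. Section 3 proves the Gaussian inequality in an abstract form, and Section 4 derives (1) and its consequences. Section 5 proves optimality, and Section 6 treats semialgebraic sets. Section 7 applies the results to three standard nonconvex models.

## 2 Preliminaries

Norms are Euclidean and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The recession cone of a closed convex set $X$ is $0^+X$. We put $\widehat x=\binom{x}{-1}$ and

$$Y=\{y\in\mathbb R^m\mid y_t\ge0,\ t\in W;\ y_t=0,\ t\in E\},$$

so that $x$ solves $\sigma$ if and only if $\sigma\widehat x\in Y$. All our sets $X$ are closed or semialgebraic, so $\Theta_c^X$ is a Borel set.

We write $\gamma$ for the standard Gaussian measure in any dimension. For complex $\zeta$ with $|\zeta|\le1$, the *Mehler operator* $U_\zeta$ on $L^2(\gamma)$ multiplies Hermite polynomials of total degree $k$ by $\zeta^k$. If $G$ is a standard Gaussian matrix and $u,v$ are unit vectors, then

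$$\mathbb E\,[f_1(Gu)f_2(Gv)]=\int f_2\,U_{u'v}f_1\,d\gamma. \tag{2}$$

The first lemma is the case of equal exponents in the theorem of Weissler [18] and Epperson [10].

**Lemma 1** *Let $1<q<\infty$ and $|\zeta|<1$. If $|q-2|\,|1-\zeta^2|\le q(1-|\zeta|^2)$, then $U_\zeta$ is a contraction of $L^q(\gamma)$, in every dimension.*

The second lemma is needed only in Section 6. Part (i) is effective quantifier elimination [5], and part (ii) is the hypersurface case of the tube estimate in [4].

**Lemma 2** *(i) Let a subset of $\mathbb R^n\times\mathbb R^\ell$ be defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $d$, where $d\ge2$. Its projection to $\mathbb R^\ell$ has a description of the same kind in which the number and the degrees of the polynomials are at most $(sd)^{Cn\ell}$.*

*(ii) The points within distance $\eta$ of the zero set of a non-zero polynomial of degree at most $D$ on $\mathbb R^\ell$ fill at most a fraction $C\ell D\eta/R$ of any ball of radius $R$.*

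The Gaussian measure on $\mathbb R^\ell$ is a mixture of uniform distributions on balls, with a random radius $R$ satisfying $\mathbb E R^{-2}=1/\ell$. Hence the set in (ii) has Gaussian measure at most $C\ell D\eta$.

The next examples show that RHS-stable consistency does not imply survival with probability one, and that no positive bound holds for all compact sets.

**Example 3** *Let $X=([0,1]\times\{R\})\cup([-1,0]\times\{-R\})$ with $R>0$, and let $\sigma=\{x_1=0\}$. This system is RHS-stably consistent. For fixed $G=(g_1,g_2,g_3)$ and small $\varepsilon$, the system $\sigma+\varepsilon G$ is inconsistent exactly when $|g_3|<Rg_2$. So its survival probability is less than $1$, and it decreases to $1/2$ as $R\to\infty$.*

**Example 4** *Let $X\subset[0,1]^2$ be the four-corner Cantor set, whose points have coordinates with only the digits $0$ and $3$ in base $4$. The function $x_1+2x_2$ maps $X$ onto $[0,3]$, so $\sigma=\{x_1+2x_2=3/2\}$ is RHS-stably consistent. By Besicovitch's projection theorem, almost every linear function maps $X$ onto a null set (see [14, 15]). Hence $\overline\pi(\sigma)=0$.*

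## 3 A covering inequality for Gaussian matrices

Let $C_1,\dots,C_K$ partition $\mathbb R^m$. A single Gaussian vector falls in one of these sets. We want to show that, if each $C_i$ is tested with its own vector $Gu_i$, some test still succeeds with probability at least of order $1/\log K$. The first step controls the dependence of (2) on the correlation.

**Lemma 5** *Let $f,g_1,\dots,g_k$ be non-negative Borel functions on $\mathbb R^m$ with $f\le1$ and $g:=\sum_jg_j\le1$. Put $\Phi_j(\omega)=\int g_j\,U_{\tanh\omega}f\,d\gamma$. If $I\subset\mathbb R$ is an interval of length at most $5$ and $h\ge2$, then both $\sum_j\sup_I|\Phi_j|$ and $\sum_j\sup_I|d\Phi_j/d\omega|$ are at most*

$$3h\Big(\int f\,d\gamma\Big)^{1-1/h}\Big(\int g\,d\gamma\Big)^{1/h}.$$

**Proof:** For $\zeta=\tanh\omega$ we have $1-|\zeta|^2=|1-\zeta^2|\cos(2\operatorname{Im}\omega)$. So each $\Phi_j$ is holomorphic in the strip $|\operatorname{Im}\omega|<\pi/4$. Let $q=h/(h-1)$. If $|\operatorname{Im}\omega|\le h^{-1/2}$, a number smaller than $\pi/4$, then

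$$\cos(2\operatorname{Im}\omega)\ge1-2/h=|q-2|/q.$$

For such $\omega$, Hölder's inequality and Lemma 1 give

$$\sum_j|\Phi_j(\omega)|\le\int g\,|U_\zeta f|\,d\gamma\le\|f\|_{q}\|g\|_{h}\le\Big(\int f\,d\gamma\Big)^{1-1/h}\Big(\int g\,d\gamma\Big)^{1/h}.$$

Let $\Gamma$ be the curve of points at distance $h^{-1/2}$ from $I$. Its length is less than $6\pi$. By Cauchy's formulas, both $\sup_I|\Phi_j|$ and $\sup_I|d\Phi_j/d\omega|$ are at most $\frac h{2\pi}\int_\Gamma|\Phi_j|\,|d\omega|$. Summing over $j$ gives the result. $\square$

**Proposition 6** *Let $(J,\alpha)$ be a metric space with at most $K$ points and diameter at most $\pi/2$. Let $f_i$, $i\in J$, be non-negative Borel functions on $\mathbb R^m$ with $\sum_if_i\le1$, and let $\theta=\sum_i\int f_i\,d\gamma$. Then*

$$\sum_{i,j\in J}\int f_j\,U_{\cos\alpha(i,j)}f_i\,d\gamma\ \le\ \theta\,(1+3300\log K). \tag{3}$$

**Proof:** Put $\mu_i=\int f_i\,d\gamma$ and regard $\mu$ as a measure on $J$. We may assume that every $\mu_i$ is positive. The terms in (3) are non-negative and symmetric in $i,j$, and the diagonal ones add up to at most $\theta$. We estimate the others in five steps.

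*Step 1: Nested partitions.* For $k\in\mathbb Z$ let $r_k=4^{-k}$ and $V_k(i)=\mu(B(i;r_k))$, where balls are closed. Go through the points of $J$ in order of decreasing $V_k$, and select each point whose distance to all previously selected points exceeds $2r_k$. The balls of radius $r_k$ around the selected points are disjoint. Every $i$ has a selected point $c_k(i)$ with

$$\alpha(i,c_k(i))\le2r_k,\qquad V_k(c_k(i))\ge V_k(i).$$

For large $k$, $c_k$ is the identity. Let $\varphi_k$ be the identity for these $k$, and define $\varphi_k=c_k\circ\varphi_{k+1}$ by downward induction. The fibers of $\varphi_k$ are called *$k$-cells*. They form nested partitions of $J$, and

$$\alpha(\varphi_l(i),\varphi_k(i))\le\tfrac83r_k\quad\text{for }l\ge k. \tag{4}$$

In particular $\alpha(i,\varphi_k(i))\le\frac83r_k$. Therefore $B(i;r_{k+1})\subset B(\varphi_{k+1}(i);r_k)$, and

$$V_k(\varphi_k(i))\ge V_k(\varphi_{k+1}(i))\ge V_{k+1}(i). \tag{5}$$

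For $l\ge k$ put $\Delta_{k,l}(i)=\log\big(V_{k-3}(i)/V_{l+1}(i)\big)$. As $k$ increases, $V_k(i)$ decreases from $\theta$ to $\mu_i$. Hence, for each integer $s\ge0$,

$$\sum_{k\in\mathbb Z}\sum_i\mu_i\Delta_{k,k+s}(i)=(s+4)\sum_i\mu_i\log\frac\theta{\mu_i}\le(s+4)\,\theta\log K. \tag{6}$$

*Step 2: Orientation of the pairs.* The *level* of a pair $i\ne j$ is the integer $k$ with $8r_k<\alpha(i,j)\le32r_k$. By symmetry, at the cost of a factor $2$, we need only sum over the ordered pairs with $V_{k-1}(i)\le V_{k-1}(j)$. For such a pair the balls $B(i;4r_k)$ and $B(j;4r_k)$ are disjoint, so

$$\mu(B(i;36r_k))\ge2\mu(B(i;4r_k)).$$

Call $i$ *$k$-active* if this inequality holds. If $i$ is $k$-active and $\alpha(i,i^*)\le\frac{11}3r_k$, then $B(i^*;r_{k+1})\subset B(i;4r_k)$ and $B(i;36r_k)\subset B(i^*;r_{k-3})$. Consequently,

$$\Delta_{k,l}(i^*)\ge\log2\quad\text{for all }l\ge k. \tag{7}$$

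Let

$$D_k(i)=\{j\mid 5r_k<\alpha(\varphi_k(i),j)\le35r_k\}.$$

This set depends only on the $k$-cell of $i$. By (4), it lies in $B(i;r_{k-3})$ and contains every $j$ such that $(i,j)$ has level $k$. Thus the off-diagonal part of (3) is at most $2\sum_kS_k$, where

$$S_k=\sum_{i\ k\text{-active}}\ \sum_{j\in D_k(i)}\int f_j\,U_{\cos\alpha(i,j)}f_i\,d\gamma.$$

*Step 3: Chaining.* Fix $k$. Put $\omega(i,j)=\operatorname{artanh}\cos\alpha(i,j)$ and $\Phi_{ij}(\omega)=\int f_j\,U_{\tanh\omega}f_i\,d\gamma$. For $j\in D_k(i)$ and $l\ge k$, (4) gives $2r_k<\alpha(\varphi_l(i),j)\le38r_k$. On $]0,\pi/2]$ the derivative of $\operatorname{artanh}\cos\alpha$ has absolute value $1/\sin\alpha\le\pi/(2\alpha)$. So all the numbers $\omega_l=\omega(\varphi_l(i),j)$ lie in one interval $I$, which depends only on $k$ and has length at most $\frac\pi2\log19<5$. Moreover, for $l>k$,

$$|\omega_l-\omega_{l-1}|\le\frac\pi{4r_k}\,2r_{l-1}=2\pi\,4^{k-l}.$$

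We expand each term of $S_k$ as the finite sum

$$\Phi_{ij}(\omega(i,j))=\Phi_{ij}(\omega_k)+\sum_{l>k}\big[\Phi_{ij}(\omega_l)-\Phi_{ij}(\omega_{l-1})\big]. \tag{8}$$

For $l\ge k$, let $\mathcal Q_l$ be the family of non-empty intersections of $l$-cells with the set of $k$-active points. As $i$ ranges over $Q\in\mathcal Q_l$, the set $D_Q=D_k(i)$ stays fixed, and so do the arguments in the $l$-th term of (8) for each $j$. We may therefore sum that term over $i\in Q$ before taking absolute values. Applying Lemma 5 to $f=\sum_{i\in Q}f_i$ and to the functions $f_j$, $j\in D_Q$, we get

$$S_k\le6\pi\sum_{l\ge k}4^{k-l}\sum_{Q\in\mathcal Q_l}h_Q\,\mu(Q)^{1-1/h_Q}\mu(D_Q)^{1/h_Q} \tag{9}$$

for any choice of numbers $h_Q\ge2$, which may depend on $k$ and $l$.

*Step 4: Choice of the exponents.* For $Q\in\mathcal Q_l$ and $i\in Q$, put

$$\nu_Q=V_l(\varphi_l(i)),\qquad h_Q=2+\log\max\{1,\mu(D_Q)/\nu_Q\}.$$

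Then $\mu(D_Q)^{1/h_Q}\le e\,\nu_Q^{1/h_Q}$. By the inequality of weighted means, the term of $Q$ in (9) is at most $e\,(h_Q\mu(Q)+\nu_Q)$.

By (5) and (7), $h_Q\le2+\Delta_{k,l}(i)\le4\Delta_{k,l}(i)$ for every $i\in Q$. The numbers $\nu_Q$ are the masses of disjoint balls, and every point of these balls lies within $\frac{11}3r_k$ of a $k$-active point. So (7) also gives $\sum_Q\nu_Q\le(\log2)^{-1}\sum_i\mu_i\Delta_{k,l}(i)$. Since $e(4+1/\log2)<15$, we obtain

$$S_k\le90\pi\sum_{l\ge k}4^{k-l}\sum_i\mu_i\Delta_{k,l}(i).$$

*Step 5: Summation over the levels.* By (6),

$$2\sum_kS_k\le180\pi\sum_{s\ge0}4^{-s}(s+4)\,\theta\log K=1040\pi\,\theta\log K\le3300\,\theta\log K.\qquad\square$$

**Theorem 7** *Let $G$ be a standard Gaussian matrix of any size, with $m$ rows. For all unit vectors $u_1,\dots,u_K$ and all Borel sets $C_1,\dots,C_K\subset\mathbb R^m$,*

$$\mathbb P\{Gu_i\in C_i\text{ for some }i\}\ \ge\ \frac{\gamma(C_1\cup\dots\cup C_K)}{13200\log(2K)}.$$

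**Proof:** By shrinking the sets without changing their union, we may assume that they are disjoint. Let $\theta$ be the measure of the union, which we may suppose positive. Let $N$ be the number of indices $i$ with $Gu_i\in C_i$. Then $\mathbb EN=\theta$.

Let $J$ be the set of lines spanned by the vectors $u_i$, with the angle as metric. For $j\in J$ choose a unit vector $v_j\in j$ and put

$$f_j=\tfrac12\sum_{i:\,u_i\in j}\big(\mathbf 1_{C_i}+\mathbf 1_{-C_i}\big).$$

These functions are even, their sum is at most $1$ and has integral $\theta$, and $N\le2\sum_jf_j(Gv_j)$. Since $U_\rho$ and $U_{|\rho|}$ agree on even functions, (2) and Proposition 6 give

$$\mathbb EN^2\le4\theta(1+3300\log K)\le13200\,\theta\log(2K). \tag{10}$$

Finally, $\mathbb P\{N>0\}\ge(\mathbb EN)^2/\mathbb EN^2$ by the Cauchy–Schwarz inequality. $\square$

Estimate (10) also gives a dimension-free maximal inequality of the type studied in [9, 12]. For a square integrable function $F$ of $G$ and $\lambda>0$,

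$$\gamma\Big\{z\ \Big|\ \max_i\mathbb E\,[F\mid Gu_i=z]>\lambda\Big\}\le C\log(2K)\,\frac{\mathbb EF^2}{\lambda^2}.$$

Indeed, split the set on the left into pieces $C_i$ on which the $i$-th conditional expectation exceeds $\lambda$. Then $\lambda\theta\le\mathbb E[FN]\le(\mathbb EF^2\,\mathbb EN^2)^{1/2}$.

## 4 Survival over unions of convex sets

We start with a single convex piece. It may be unbounded, so we allow for a nominal solution at infinity.

**Lemma 8** *Let $X$ be closed and convex, let $D=\{\sigma\widehat x-y\mid x\in X,\ y\in Y\}$, and let $C_D$ be the convex cone of positive multiples of points of $D$. Assume that $0\in\operatorname{cl}D$.*

*(i) There is a unit vector $u$ with $\sigma u\in Y$ that either is a positive multiple of $\widehat x$ for some $x\in\mathcal F^X(\sigma)$, or equals $\binom d0$ for some $d\in0^+X$.*

*(ii) Let $u$ be any such vector, and let $G$ be a matrix with $-Gu\in(\operatorname{int}C_D)\setminus\{0\}$. Then $\sigma+\varepsilon G\in\Theta_c^X$ for all small $\varepsilon>0$. In the first case of (i), these systems have solutions converging to $x$.*

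**Proof:** (i) Take $x_r\in X$ such that the distance from $\sigma\widehat x_r$ to $Y$ tends to zero. Any cluster point $u$ of $\widehat x_r/\|\widehat x_r\|$ has the required properties.

(ii) A non-zero interior point of $C_D$ is a positive combination of $m$ linearly independent points of $D$. So we can write $-Gu=\sum_{l=1}^m\lambda_l(\sigma\widehat x_l-y_l)$, where $\lambda_l>0$, $x_l\in X$, $y_l\in Y$, and the vectors $\sigma\widehat x_l-y_l$ form a basis. For small $\varepsilon$, the equation

$$\sum_l\lambda_l(\varepsilon)\,(\sigma\widehat x_l-y_l+\varepsilon G\widehat x_l)=-Gu$$

has a positive solution, and $\lambda_l(\varepsilon)\to\lambda_l$. The vector $v=u+\varepsilon\sum_l\lambda_l(\varepsilon)\widehat x_l$ then satisfies

$$(\sigma+\varepsilon G)v=\sigma u+\varepsilon\sum_l\lambda_l(\varepsilon)y_l\in Y.$$

It is a positive multiple of $\widehat x_\varepsilon$, where $x_\varepsilon$ is a convex combination of points of $X$ plus, possibly, a recession direction. Thus $x_\varepsilon\in\mathcal F^X(\sigma+\varepsilon G)$. The last assertion follows from $v\to u$. $\square$

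**Theorem 9** *If $X$ is a union of $K$ closed convex sets, then every finite system $\sigma$ satisfies*

$$\underline\pi(\sigma)\ \ge\ \frac{\pi_0(\sigma)}{13200\log(2K)}.$$

*In particular, $\underline\pi(\sigma)\ge1/(13200\log(2K))$ if $\sigma$ is RHS-stably consistent.*

**Proof:** Let $D_i$ and $C_i=C_{D_i}$ be the sets of Lemma 8 for the $i$-th piece, and let $I=\{i\mid0\in\operatorname{cl}D_i\}$. The system $(A\ \ b+\varepsilon g)$ has a solution in the $i$-th piece if and only if $\varepsilon g\in D_i$. For $i\notin I$, the probability of this event tends to zero. For $i\in I$, the event implies $g\in C_i$. Boundaries of convex sets are null, so

$$\pi_0(\sigma)\le\gamma\Big(\bigcup_{i\in I}(\operatorname{int}C_i)\setminus\{0\}\Big).$$

For $i\in I$, choose $u_i$ as in Lemma 8(i). Lemma 8(ii) and Fatou's lemma give

$$\underline\pi(\sigma)\ge\mathbb P\{-Gu_i\in(\operatorname{int}C_i)\setminus\{0\}\text{ for some }i\in I\}. \tag{11}$$

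Now apply Theorem 7 to $-G$. $\square$

The proof shows that only the pieces indexed by $I$ need to be counted. If the pieces are compact or polyhedral, these are the ones that contain a nominal solution.

When $X$ is compact, only the errors in the equations have to be random, and there may be infinitely many inequalities. As in [1], perturbations of infinitely many coefficients are measured uniformly.

**Corollary 10** *Let $X$ be a union of $K$ compact convex sets. Let $\sigma$ be RHS-stably consistent, with $E$ finite and $W$ arbitrary. Then there is $\delta>0$ with the following property. Perturb the equations by $\varepsilon G$, and consider the event that the system is consistent for all perturbations of the inequalities of size less than $\delta$. As $\varepsilon\downarrow0$, the lower limit of its probability is:*

*(i) equal to $1$ if $E=\emptyset$;*

*(ii) at least $1/2$ if $|E|=1$; and*

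*(iii) at least $1/(13200\log(2K))$ in all cases.*

**Proof:** Let $\eta>0$ be such that right-hand side changes of size at most $\eta$ preserve consistency, and let

$$X_\eta=\{x\in X\mid a_t'x\ge b_t+\eta,\ t\in W\}.$$

This is a non-empty union of at most $K$ compact convex sets. Since it is bounded, there is $\delta>0$ such that its points satisfy all the inequalities perturbed by less than $\delta$. This proves (i). The subsystem of equations is RHS-stably consistent relative to $X_\eta$, so (iii) follows from Theorem 9. If $|E|=1$, one of the cones in (11) contains a half-line, which gives (ii). $\square$

Example 3 shows that $1/2$ is optimal in (ii). The loss in Theorem 9 arises because different right-hand side errors may be absorbed near different nominal solutions. There is no loss if they can all be absorbed near the same one.

**Corollary 11** *Let $X$ be a finite union of closed convex sets and let $\sigma\in\Theta_c^X$. Assume that $b_1\mapsto\mathcal F^X(A\ \ b_1)$ is lower semicontinuous at $b$. Then, for almost every $G$, every point of $\mathcal F^X(\sigma)$ is a limit of points of $\mathcal F^X(\sigma+\varepsilon G)$ as $\varepsilon\downarrow0$.*

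**Proof:** Let $x\in\mathcal F^X(\sigma)$. Some neighborhood of $x$ meets only the pieces that contain $x$. By lower semicontinuity, the cones $C_i$ of these pieces cover $\mathbb R^m$. Lemma 8(ii) applies to all of them with the same vector $u=\widehat x/\|\widehat x\|$. So the conclusion holds almost surely for $x$. It is enough to apply this to a countable dense subset of $\mathcal F^X(\sigma)$. $\square$

## 5 Optimality of the logarithm

We first construct a step function whose graph has small oblique projections. The construction adapts the random Cantor sets of Peres and Solomyak [15]. We keep one projection full, and let the size of the displacements vary with the scale in order to treat the directions close to it. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 12** *Let $L\ge1$ be an integer and $J_j=[j2^{-L},(j+1)2^{-L}]$ for $0\le j<2^L$. There are numbers $\psi_j\in[-L^2,L^2]$ such that $\lambda(\xi)=\big|\bigcup_j(J_j-\xi\psi_j)\big|$ satisfies*

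$$\int_{\mathbb R}\lambda(\xi)\,(1+\xi^2)^{-3/2}\,d\xi\le C/L.$$

**Proof:** Attach independent variables $\eta_J$, uniform on $[-1,1]$, to the dyadic subintervals $J$ of $[0,1]$. Let $a_k=(L/k)^2$ and

$$\psi_j=\sum_{k=1}^La_k2^{-k}\eta_{J(j,k)},$$

where $J(j,k)$ is the dyadic interval of length $2^{-k}$ containing $J_j$. Then $|\psi_j|\le L^2$.

Fix $\xi\ne0$ and put $A_k=|\xi|a_k$. The set $\bigcup_j(J_j-\xi\psi_j)$ has the law of $\Omega_0$, where $\Omega_L=[0,1]$ and

$$\Omega_{k-1}=\tfrac12\big[(\Omega_k+A_k\eta)\cup(1+\Omega_k^*+A_k\eta^*)\big].$$

Here $\Omega_k^*$ is a copy of $\Omega_k$, the variables $\eta,\eta^*$ are uniform on $[-1,1]$, and all four are independent. Since $A_k$ decreases with $k$, induction gives $\Omega_k\subset[-A_k,1+A_k]$.

Let $q_k(v)=\mathbb P\{v\in\Omega_k\}$ and $\lambda_k=\int q_k=\mathbb E|\Omega_k|$. If $\tau_k$ is the density of $A_k(\eta^*-\eta)$, inclusion–exclusion gives

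$$\lambda_{k-1}=\lambda_k-\tfrac12\iint q_k(v)q_k(v^*)\,\tau_k(v-v^*-1)\,dv\,dv^*.$$

In particular $\lambda_{k-1}\le\lambda_k$. Suppose that $A_k\ge2$. Then the support of $q_k$ is covered by five intervals of length $A_k/2$. If $v$ and $v^*$ lie in the same one, then $|v-v^*-1|\le A_k$, so $\tau_k(v-v^*-1)\ge1/(4A_k)$. By the Cauchy–Schwarz inequality, $\lambda_{k-1}\le\lambda_k-\lambda_k^2/(40A_k)$. Hence $1/\lambda_{k-1}\ge1/\lambda_k+1/(40A_k)$.

The condition $A_k\ge2$ holds for $k\le k_0=\min\{L,\lfloor L\sqrt{|\xi|/2}\rfloor\}$. Therefore

$$\frac1{\lambda_0}\ge1+\frac{k_0^3}{120\,|\xi|L^2}.$$

The right-hand side is at least $cL/|\xi|$ if $|\xi|\ge2$, and at least $cL|\xi|^{1/2}$ if $|\xi|<2$. Thus $\mathbb E\lambda(\xi)\le C(|\xi|+|\xi|^{-1/2})/L$. The integral in the statement then has expectation at most $C/L$, so some realization has the required property. $\square$

**Theorem 13** *For every $p\ge1$ there are a polytope $P\subset\mathbb R^{p+4}$ and a system $\sigma$ of two equations such that, relative to $X=P\cap(\{0,1\}^p\times\mathbb R^4)$, the system $\sigma$ is RHS-stably consistent and $\overline\pi(\sigma)\le C/p$.*

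**Proof:** By adjusting $C$, we may assume that $p$ is large. Let $L=\lfloor p/3\rfloor-1$ and $M=4^L$, and take the numbers $\psi_j$ from Lemma 12.

*Step 1: A covering of the plane by cones.* For integers $0\le\nu<M$ and $0\le j<2^L$, consider the closed convex cone

$$\{(y_1,sy_1)\mid y_1\ge0,\ Ms-\nu\in J_j\}, \tag{12}$$

and attach to it the number $t=\psi_j/M$. These cones cover the sector $0\le y_2\le y_1$. Their images under the eight symmetries of the square, with the same attached numbers, cover $\mathbb R^2$. Denote the resulting pairs by $(C_i,t_i)$. There are $2^{3L+3}\le2^p$ of them.

We claim that independent standard Gaussian vectors $z,w\in\mathbb R^2$ satisfy

$$\mathbb P\{z+t_iw\in C_i\text{ for some }i\}\le C/L. \tag{13}$$

By symmetry it suffices to treat the cones (12). Outside an event of probability at most $C/L$, we have $|z_1|\ge1/L$ and $\|z\|,\|w\|\le L$. Put

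$$s_0=\frac{z_2}{z_1},\qquad\xi=\frac{w_2z_1-w_1z_2}{z_1^2},\qquad\kappa=\frac{w_1}{z_1}.$$

The slope of $z+tw$ is $s=s_0+\xi t/(1+\kappa t)$. Since $|\xi|\le L^4$, $|\kappa|\le L^2$ and $|t|\le L^2/M$, for large $L$ we have

$$|s-s_0|\le1,\qquad|s-s_0-\xi t|\le2L^{10}/M^2.$$

So, if $z+tw$ lies in the cone (12), then $s_0\in[-1,2]$ and $Ms_0-\nu$ is within $2L^{10}/M$ of $J_j-\xi\psi_j$. For given $\xi$, taking the union over $\nu$ and $j$ confines $s_0$ to a subset of $[-1,2]$ of measure at most $\lambda(\xi)+4L^{10}2^{-L}$.

The variable $s_0$ has the Cauchy law and is independent of $\|z\|$. Also $\xi=(1+s_0^2)\,g_0/\|z\|$, where $g_0$ is standard Gaussian and independent of $z$. The density of $g_0/\|z\|$ at $v$ is $\frac12(1+v^2)^{-3/2}$. Hence the joint density of $(s_0,\xi)$ is at most $C(1+\xi^2)^{-3/2}$ for $s_0\in[-1,2]$. Lemma 12 now gives (13).

*Step 2: The system.* Choose distinct vectors $\beta_i\in\{0,1\}^p$ and a number $R>0$. Let

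$$X=\bigcup_i\ \{\beta_i\}\times\big(C_i\cap[-1,1]^2\big)\times\{(R,Rt_i)\},\qquad P=\operatorname{conv}X.$$

The $\beta_i$ are vertices of the cube, so $X=P\cap(\{0,1\}^p\times\mathbb R^4)$. Write the variable as $x=(\beta,y,v)$ with $y,v\in\mathbb R^2$, and let $\sigma=\{y=0\}$. This system is RHS-stably consistent because the cones cover the plane.

A solution $x$ of $\sigma+\varepsilon G$ in the $i$-th piece satisfies $-G\widehat x=y/\varepsilon\in C_i$. Since $X$ is bounded, $y\to0$ as $\varepsilon\downarrow0$. Therefore, if $\sigma+\varepsilon G$ is consistent for arbitrarily small $\varepsilon$, then for some $i$

$$-G\,(\beta_i/R,\ 0,\ 0,\ 1,\ t_i,\ -1/R)'\in C_i.$$

By Fatou's lemma, the probability of this last event bounds $\overline\pi(\sigma)$ from above. As $R\to\infty$, the vector on the left tends to $z+t_iw$, where $-z$ and $-w$ are two columns of $G$. The cones are closed, so Fatou's lemma and (13) show that $\overline\pi(\sigma)\le2C/L$ for $R$ large enough. $\square$

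The set $X$ in Theorem 13 is a union of at most $2^p$ polytopes. Taking $p=\lfloor\log_2K\rfloor$ shows that the order $1/\log K$ in Theorem 9 and Corollary 10(iii) is optimal.

## 6 Survival over semialgebraic sets

A set defined by polynomial constraints is in general not a finite union of convex sets. Its algebraic complexity can take the place of $K$, at the cost of a polynomial dependence on the dimensions. The proof uses a Gaussian version of the energy argument in [13].

**Theorem 14** *Let $X\subset\mathbb R^n$ be defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $d$, where $d\ge2$. If $\sigma$ is an RHS-stably consistent system of $m$ constraints, then*

$$\underline\pi(\sigma)\ \ge\ \frac c{m^{3/2}\,n^2\log((s+m)d)}.$$

**Proof:** Consider the semialgebraic set

$$Z=\{y-\sigma\widehat x/\|\widehat x\|\mid x\in X,\ y\in Y\}.$$

Given $z\in\mathbb R^m$, for every small $t>0$ there is $x(t)\in X$ with $\sigma\widehat x(t)+tz\in Y$. We can choose $x(t)$ semialgebraically, hence continuously for small $t>0$. The positive continuous function $t/\|\widehat x(t)\|$ tends to zero with $t$, and $tz/\|\widehat x(t)\|\in Z$. Thus $\varepsilon z\in Z$ for all small $\varepsilon>0$. It follows that $Z_\varepsilon=\varepsilon^{-1}Z$ satisfies $\gamma(Z_\varepsilon)\to1$.

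Fix any $\varepsilon$ with $\gamma(Z_\varepsilon)\ge3/4$. Let $\ell=m(n+1)$ and $\mathcal E=\{G\in\mathbb R^\ell\mid\sigma+\varepsilon G\in\Theta_c^X\}$. By semialgebraic choice there is a Borel map $z\mapsto u_z$ from $Z_\varepsilon$ to the unit sphere such that $Gu_z=z$ implies $G\in\mathcal E$.

*Step 1: A neighborhood of $\mathcal E$ is large.* Let $0<\delta<1/2$ and $r=\sqrt{1-\delta^2}$. Take an independent standard Gaussian vector $z$ and matrices $H,H^*$. On the event $z\in Z_\varepsilon$, put

$$G_0=zu_z'+H(I_{n+1}-u_zu_z'),\qquad G_1=rG_0+\delta H^*.$$

Then $G_0\in\mathcal E$, and the expectation of $\|G_1-G_0\|^2$ over this event is at most $2\delta^2\ell$. Let $\mathcal E^\eta$ be the closed $\eta$-neighborhood of $\mathcal E$, with $\eta=\delta\sqrt{8\ell}$. By Markov's inequality, $\mathbb P\{z\in Z_\varepsilon,\ G_1\in\mathcal E^\eta\}\ge1/2$.

For $|\rho|<1$, let $k_\rho(z,z^*)$ be the kernel of $U_\rho$. This is the density of a $\rho$-correlated Gaussian pair with respect to $\gamma\otimes\gamma$. On the event $z\in Z_\varepsilon$, the matrix $G_1$ has density

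$$N(G)=\int_{Z_\varepsilon}k_r(z,Gu_z)\,d\gamma(z)$$

with respect to $\gamma$. By (2) and the identity $U_rU_\rho U_r=U_{r^2\rho}$,

$$\int N^2d\gamma=\iint_{Z_\varepsilon\times Z_\varepsilon}k_{r^2u_z'u_{z^*}}(z,z^*)\,d\gamma\,d\gamma\le1+\int_{-r^2}^{r^2}\iint|\partial_\rho k_\rho|\,d\gamma\,d\gamma\,d\rho.$$

The Fisher information of the correlation parameter is

$$\iint\frac{(\partial_\rho k_\rho)^2}{k_\rho}\,d\gamma\,d\gamma=\frac{m(1+\rho^2)}{(1-\rho^2)^2}.$$

By the Cauchy–Schwarz inequality, $\int N^2d\gamma\le1+\sqrt{2m}\log(2/\delta^2)$. Since $\int_{\mathcal E^\eta}N\,d\gamma\ge1/2$, a second application gives

$$\gamma(\mathcal E^\eta)\ge\frac c{\sqrt m\,\log(1/\delta)}. \tag{14}$$

*Step 2: Removal of the neighborhood.* The set $\mathcal E$ is the projection of a set described by $s+m$ polynomials of degree at most $d$. Apply Lemma 2(i) and multiply the resulting non-zero polynomials. This shows that the boundary of $\mathcal E$ lies in the zero set of a non-zero polynomial of degree at most $D$, where $D\ge1$ and

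$$\log D\le Cmn^2\log((s+m)d).$$

By Lemma 2(ii), $\gamma(\mathcal E^\eta\setminus\mathcal E)\le C\ell^{3/2}D\delta$. Choose $\delta=(C_1\ell D)^{-4}$, with $C_1$ a large absolute constant. Then this error is at most half of the right-hand side of (14). Hence $\gamma(\mathcal E)\ge c/(\sqrt m\log(C_1\ell D))$, which gives the stated bound. $\square$

The proof is valid at every noise level with $\gamma(Z_\varepsilon)\ge3/4$. For instance, if $Z$ contains the ball of radius $R$ about the origin, the bound holds for all $0<\varepsilon\le R/(2\sqrt m)$.

## 7 Conclusions

Over a closed convex set, stability with respect to the right-hand side guarantees stability with respect to all the data. Over a union of $K$ closed convex sets, it guarantees survival under small Gaussian errors with probability of order $1/\log K$, whatever the size of the system, and in general no more.

As an illustration, let $P$ be a closed convex set and let $\sigma$ be a finite RHS-stably consistent system.

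- If $X$ consists of the points of $P$ whose first $p\ge1$ coordinates are binary, then $\underline\pi(\sigma)\ge c/p$ (Theorem 9). This order is attained with a polytope and two equations (Theorem 13).
- If $X$ is cut out of $P$ by $p\ge1$ complementarity conditions, then again $\underline\pi(\sigma)\ge c/p$.
- If $X$ consists of the points of $P$ with at most $k$ non-zero coordinates, $1\le k\le n$, then $\underline\pi(\sigma)\ge c/(k\log(en/k))$.

The bounds carry over to optimal values. Let $X$ be a union of $K$ closed convex sets, let $f$ be a fixed finite convex objective, and let $\vartheta(\sigma_1)$ be its infimum on $\mathcal F^X(\sigma_1)$. Suppose that $\vartheta$ is finite at $\sigma$ and upper semicontinuous there with respect to $b$. For $\eta>0$, Theorem 9 applied to $\{x\in X\mid f(x)\le\vartheta(\sigma)+\eta\}$ gives

$$\liminf_{\varepsilon\downarrow0}\mathbb P\{\vartheta(\sigma+\varepsilon G)\le\vartheta(\sigma)+\eta\}\ge\frac c{\log(2K)}.$$

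We have not tried to optimize the numerical constant in Theorem 9, and we do not claim that the exponents in Theorem 14 are sharp. We also do not know whether (1) has a dimension-free analogue at a fixed noise level, or for independent errors that are not Gaussian.

## References

[1] Amaya, J., Bosch, P., Goberna, M.A.: Stability of the feasible set mapping of linear systems with an exact constraint set. *Set-Valued Anal.* 16, 621–635 (2008).

[2] Amaya, J., Goberna, M.A.: On the stability of linear systems with an exact constraint set. *Math. Methods Oper. Res.* 63, 107–121 (2006).

[3] Bank, B., Mandel, R.: Parametric Integer Optimization. Akademie-Verlag, Berlin (1988).

[4] Basu, S., Lerario, A.: Hausdorff approximations and volume of tubes of singular algebraic sets. *Math. Ann.* 387, 79–109 (2023).

[5] Basu, S., Pollack, R., Roy, M.-F.: On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43, 1002–1045 (1996).

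[6] Córdoba, A.: The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1–22 (1977).

[7] Derval, G., Ernst, D., Louveaux, Q., Miftari, B.: Sensitivity analysis for linear changes of the constraint matrix of a (mixed-integer) linear program. arXiv:2410.14443 (2024).

[8] Deza, A., Badilla, F., Dey, S.S.: Mixed-integer program sensitivity analysis via branch-and-bound trees. arXiv:2611.04415 (2026).

[9] Di Plinio, F., Parissis, I.: Maximal subspace averages. *Adv. Math.* 410 (2022).

[10] Epperson, J.B.: The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.* 87, 1–30 (1989).

[11] Goberna, M.A., López, M.A., Todorov, M.I.: Stability theory for linear inequality systems. *SIAM J. Matrix Anal. Appl.* 17, 730–743 (1996).

[12] Katz, N.H.: Maximal operators over arbitrary sets of directions. *Duke Math. J.* 97, 67–79 (1999).

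[13] Mattila, P.: Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana Univ. Math. J.* 39, 185–198 (1990).

[14] Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995).

[15] Peres, Y., Solomyak, B.: How likely is Buffon's needle to fall near a planar Cantor set? *Pacific J. Math.* 204, 473–496 (2002).

[16] Robinson, S.M.: Stability theory for systems of inequalities. Part I: Linear systems. *SIAM J. Numer. Anal.* 12, 754–769 (1975).

[17] Talagrand, M.: Upper and Lower Bounds for Stochastic Processes. Springer, Berlin (2014).

[18] Weissler, F.B.: Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.* 32, 102–121 (1979).
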